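# The Limits of One-Sided Instance-Based Boundary Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided instance-based boundary sets classify an instance by reading their entire contents. This paper shows that, in general, no version-space representation can read less. We give explicit intersection-preserving languages, and training sets whose instance-based boundary sets fill $N$ memory cells. Every deterministic representation of these data in $s\ge N$ cells of at least $8N\log_2(256s)$ bits must read $N$ cells in the worst case. In contrast, consider an admissible intersection-preserving language of bounded VC dimension in which each instance is excluded by boundedly many maximal descriptions. There, addition (amortised), retraction, collapse testing and classification take polylogarithmic time, if generating these descriptions, cover tests and generality tests have unit cost.

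## 1 Introduction

A version space consists of the concept descriptions that agree with given training data [14]. A representation of it has two tasks:

- It must follow changes in the data, by *instance addition* and *instance retraction*.
- It must answer questions, by testing for *collapse* and by *instance classification*.

Mitchell's boundary sets can be exponentially large [6]. Storing only the data leaves all the work to a consistency test [8]. Smirnov, Sprinkhuizen-Kuyper and van den Herik [15] proposed a middle course: instance-based maximal boundary sets (IBMBS). Suppose that every instance is excluded by at most $\Gamma$ maximal descriptions. Then each IBMBS operation needs $O(\Gamma)$ cover tests per training instance. Collapse and classification require the intersection-preserving property IP, and retraction requires a property G.

The IBMBS were judged in [15] against the representations then known. We ask whether *any* representation can avoid their linear pass over the data. There are two answers.

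In general the answer is no, and not a single memory access can be saved (theorem 10). The result is unconditional. It is proven for deterministic representations in the cell-probe model with long cells, each of which holds one description of the IBMBS. It holds for a language with the properties IP and G, and for a language with IP and any prescribed $\Gamma$. For $\Gamma\ge2$, randomisation saves at most a constant factor in classification (theorem 12).

For languages with IP, bounded $\Gamma$ and bounded VC dimension the answer is yes, provided that descriptions can be compared for generality. We show that these languages contain long chains of maximal descriptions (theorem 14). The chains give polylogarithmic time for all four operations, amortised for negative additions and without property G (theorem 19).

The paper is organised as follows. Section 2 fixes the notions. Section 3 defines the hard languages, and section 4 proves the lower bounds. Section 5 proves the chain theorem, and section 6 derives the algorithms. Section 7 analyses the scope of the results, section 8 compares them with earlier work, and section 9 concludes.

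## 2 Formalisation

Subsection 2.1 considers concept languages, subsection 2.2 recalls the IBMBS, and subsection 2.3 defines the model for the lower bounds.

### 2.1 Concept Languages

We identify a description with the set of instances it covers. A concept language $Lc$ is then a family of subsets of a universe $I$. For finite training sets $I^+$ and $I^-$,
$$VS(I^+,I^-)=\{c\in Lc \mid I^+\subseteq c,\ c\cap I^-=\emptyset\}.$$
As in [15], we assume $I^-\neq\emptyset$ whenever a question is asked. The version space is *collapsed* if it is empty. Otherwise an instance is classified "+" if all its descriptions cover the instance, "−" if none does, and "?" in the remaining case.

Let $G(x)$ be the set of maximal descriptions among those that do not cover $x$. Let $\Gamma$ be the largest size of a set $G(x)$. In [15] these are written $G(\emptyset,\{x\})$ and $\Gamma_n$. All our languages are *admissible* in the sense of [15], as every finite language is. We use only one consequence: a description that does not cover $x$ is contained in an element of $G(x)$.

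**Definition 1 (Properties IP and G [15]).** *A language has property IP if it is closed under intersections of nonempty subfamilies. It has property G if for all $x,x'\in I$:*
$$\{g\in G(x)\mid x'\notin g\}=\{g\in G(x')\mid x\notin g\}.$$

**Definition 2 (Forcing and Breadth).** *A set $P\subseteq I$ forces $x$ if no element of $G(x)$ contains $P$. A set is independent if none of its elements is forced by the others. The breadth $d$ is the largest size of an independent set.*

Equivalently, $P$ forces $x$ if every description containing $P$ covers $x$. Hence forcing is a closure operation.

Under IP, the breadth is the VC dimension or exceeds it by one. Indeed, a shattered set is independent. Conversely, intersections of descriptions cut out every proper subset of an independent set.

The next lemma restates the tests of [15] in these terms.

**Lemma 3.** *Let IP hold. The version space is collapsed if and only if $I^+$ forces an element of $I^-$. If it is not collapsed, then $i$ is classified "+" if and only if $I^+$ forces $i$, and "−" if and only if $I^+\cup\{i\}$ forces an element of $I^-$.*

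*Proof.* A forced negative instance rules out every description. If there is none, choose for each $n\in I^-$ an element of $G(n)$ containing $I^+$. The intersection of these elements is consistent. The other claims follow by adding $i$ to $I^-$ and to $I^+$, respectively. □

### 2.2 The IBMBS

The IBMBS consist of $I^+$ and the sets $\{g\in G(n)\mid I^+\subseteq g\}$ for $n\in I^-$. Classification may inspect all of them.

Property G is not essential for the worst-case bounds of [15]. One can keep every $g\in G(n)$ with a count of the positive instances outside it, and keep for each $n$ the number of zero counts. Adding or retracting a positive instance then takes $\Gamma|I^-|$ cover tests at most. Thus linear time is available for all admissible languages with IP and finite $\Gamma$.

### 2.3 Arbitrary Representations

To speak about all representations we use the cell-probe model [18].

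**Definition 4 (Cell-Probe Representation).** *A representation keeps all its information about the training data in $s$ cells of $w$ bits. An operation receives its argument and adaptively probes (reads or writes) cells. Its cost is the number of probes.*

The representation may be designed for one particular language. Its cells may contain anything, and computation is free.

## 3 Two Hard Concept Languages

This section defines the languages and training sets for the lower bounds. There will be $m\ge1$ negative instances, each with $k\ge 1$ maximal descriptions. Put $N=km$. Sections 3 and 4 assume the following.

**Constraint 5.** $s\ge N$ *and* $w\ge 8N\log_2(256s)$.

We abbreviate $R=(256s)^N$, so that $2^w\ge R^8$. Fix a prime $q$ with $2^{w-3}<q<2^{w-2}$. For $a\in\mathbb F_q$, put $\sigma(a)=-1$ if $a$ is not a square, and $\sigma(a)=1$ otherwise.

**Definition 6 (Languages $L_0$ and $L_1$).** *The universe $I$ has an instance $i_y$ for each $y\in\mathbb F_q$, and an instance $n_T$ for each $T\subseteq\mathbb F_q$ with $1\le|T|\le k$. For $x,y\in\mathbb F_q$ put*
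$$g_x=\{n_T\mid x\notin T\}\cup\{i_y\mid\sigma(x+y)=1\},\qquad h_y=I\setminus\{i_y\}.$$
*The language $L_0$ consists of $I$ and all intersections of sets $g_x$. The language $L_1$ consists of $I$ and all intersections of sets $g_x$ and $h_y$.*

The languages depend only on $k$ and $w$. Each of $g_x$, $h_y$ and $i_y$ fits in one cell. Cover tests for $g_x$ and $h_y$ take polynomial time.

**Lemma 7.** *Both languages are admissible, have IP, and satisfy $G(n_T)=\{g_x\mid x\in T\}$. The language $L_0$ has property G. The language $L_1$ has $\Gamma=k$.*

*Proof.* Both languages are finite and closed under intersection. An intersection excludes an instance only if one of its factors does. The sets $g_x$ are pairwise incomparable, since $g_x$ is the only one of them that excludes $n_{\{x\}}$. This determines $G(n_T)$.

In $L_0$ the same argument shows that $G(i)$ consists of the sets $g_x$ excluding $i$, for every instance $i$. This gives property G. In $L_1$ we have $G(i_y)=\{h_y\}$, so $\Gamma=k$. □

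Let $X=(x_1,\dots,x_N)$ be a tuple of distinct field elements. Cut it into consecutive blocks $T_1,\dots,T_m$ of size $k$. Our training sets are
$$I^+=\emptyset,\qquad I^-_X=\{n_{T_1},\dots,n_{T_m}\}.$$
Their version space is nonempty, and its IBMBS consist of the $N$ descriptions $g_{x_1},\dots,g_{x_N}$.

Put $z_X(y)=(\sigma(x_1+y),\dots,\sigma(x_N+y))$. For $z\in\{\pm1\}^N$, let $F(z)=1$ if every block of $z$ contains a $+1$, and $F(z)=0$ otherwise. By lemma 3,
$$i_y\text{ is classified “−”}\iff VS(\{i_y\},I^-_X)=\emptyset\iff F(z_X(y))=0. \tag{1}$$

## 4 Lower Bounds

Subsection 4.1 shows that a set of queries can be correlated with only a few training sets. Subsection 4.2 derives the exact bound, and subsection 4.3 treats randomisation.

### 4.1 Heavy Sets

For $T\subseteq\mathbb F_q$ put $\sigma_T(y)=\prod_{x\in T}\sigma(x+y)$. Expectations are over a uniform $y\in\mathbb F_q$.

We use Weil's bound [10, theorem 5.41]. If $\chi$ is the quadratic character of $\mathbb F_q$ and $p$ is a monic squarefree polynomial of degree $r\ge1$, then $|\sum_y\chi(p(y))|\le(r-1)\sqrt q$.

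For $p(y)=\prod_{x\in T}(x+y)$, the functions $\sigma_T$ and $\chi\circ p$ differ only at the $|T|$ roots of $p$. Since $q>R^8/8$ and $R\ge 12N$,
$$|\mathbb E\,\sigma_T|\le 2|T|/\sqrt q\le R^{-3}\qquad\text{for }1\le|T|\le2N. \tag{2}$$

Call $T$ *heavy* for $Y\subseteq\mathbb F_q$ if $|T|\le N$ and $|\mathbb E[1_Y\sigma_T]|\ge1/R$.

**Lemma 8.** *Every $Y\subseteq\mathbb F_q$ has at most $2R^2$ heavy sets.*

*Proof.* Let there be $\ell$ heavy sets, and let $\epsilon_T$ be the sign of $\mathbb E[1_Y\sigma_T]$. We have $\sigma_T\sigma_{T'}=\sigma_{T\triangle T'}$. The Cauchy–Schwarz inequality and (2) give
$$\frac{\ell^2}{R^2}\le\mathbb E\Big[\Big(\sum_{T\text{ heavy}}\epsilon_T\sigma_T\Big)^2\Big]\le \ell+\frac{\ell^2}{R^3}.$$
Hence $\ell\le2R^2$. □

Write $[N]=\{1,\dots,N\}$. For $K\subseteq[N]$, put $X_K=\{x_l\mid l\in K\}$ and $z_K=\prod_{l\in K}z_l$. For $J\subseteq[N]$, expanding $\prod_{l\in J}(1+z_l\sigma(x_l+y))$ gives
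$$2^{|J|}\Pr[y\in Y\text{ and }z_X(y)\text{ agrees with }z\text{ on }J]=\sum_{K\subseteq J}z_K\,\mathbb E[1_Y\sigma_{X_K}]. \tag{3}$$
Taking $Y=\mathbb F_q$ and $J=[N]$, we obtain from (2) that for every $z$,
$$\big|\,2^N\Pr[z_X(y)=z]-1\,\big|\le R^{-2}. \tag{4}$$

### 4.2 Deterministic Representations

A *scheme* stores each tuple $X$ in $s$ cells. Given $y$, it reads $t$ cells and outputs a bit. Shorter runs are padded to length $t$.

A *transcript* $\pi$ is a sequence of $t$ addresses with cell contents. There are $(s2^w)^t$ transcripts. Let $Y_\pi$ be the set of those $y$ for which the scheme, when answered as in $\pi$, asks for the addresses in $\pi$ and outputs 1. This set does not depend on $X$.

Exactly $s^t$ transcripts agree with the memory for a given $X$. Their sets $Y_\pi$ partition the queries with output 1.

**Theorem 9.** *Let $f:\{\pm1\}^N\to\{0,1\}$ take the value 1 an odd number of times. Under constraint 5, a scheme that outputs $f(z_X(y))$ for all $X$ and $y$ has $t\ge N$.*

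*Proof.* Suppose that $t=N-1$. Write $f(z)=\sum_K\hat f(K)z_K$, where $\hat f(K)=2^{-N}\sum_z f(z)z_K$. All coefficients have absolute value at most 1. A sum of an odd number of signs is nonzero, so $|\hat f([N])|\ge2^{-N}$. By (2), for every $X$,
$$\big|\mathbb E[f(z_X(y))\,\sigma_{X_{[N]}}(y)]\big|\ge2^{-N}-2^NR^{-3}\ge2^{-N-1}.$$

The function $f(z_X(y))$ is a sum of $s^t$ indicators $1_{Y_\pi}(y)$. Since $2^{-N-1}s^{-t}\ge1/R$, the set $X_{[N]}$ is heavy for one of the sets $Y_\pi$.

Thus every $N$-element subset of $\mathbb F_q$ is heavy for some $Y_\pi$. Lemma 8 gives
$$\frac{2^{wN}}{(8N)^N}\le\binom qN\le(s2^w)^{N-1}\cdot2R^2 .$$
Hence $2^w\le 2R^2(8N)^Ns^N\le2R^4$. This contradicts $2^w\ge R^8$. □

We can now state the main result. It says that every representation must read as many cells as the IBMBS contain.

**Theorem 10 (Optimality of the IBMBS).** *Consider a deterministic cell-probe representation for $L_0$ or $L_1$ that satisfies constraint 5.*

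1. *There is an $X$ such that, in every memory state representing $(\emptyset,I^-_X)$, classifying some instance takes at least $k|I^-_X|=N$ probes.*
2. *There is an $X$ such that, in every memory state representing $(\emptyset,I^-_X)$, adding some positive instance and then testing for collapse take at least $N$ probes together.*
3. *There are training sets with $N$ positive instances and one negative instance for which classifying some instance takes at least $|I^+|=N$ probes.*

*Proof.* Suppose that part 1 fails. For each $X$, choose a state in which every classification takes fewer than $N$ probes. By (1), these states form a scheme for $F$. But $F$ takes the value 1 exactly $(2^k-1)^m$ times, which contradicts theorem 9.

Part 2 follows from (1) in the same way. The scheme simulates the addition of $i_y$ and the collapse test, and remembers the writes instead of performing them.

For part 3, put $I^+=\{i_{x_1},\dots,i_{x_N}\}$. By (4) there is an $x_0$ with $z_X(x_0)=(1,\dots,1)$. Put $I^-=\{n_{\{x_0\}}\}$. The version space contains $g_{x_0}$. By lemma 3, the instance $n_{\{y\}}$ is classified "+" exactly when $z_X(y)\ne(1,\dots,1)$. This condition holds for $2^N-1$ sign vectors, so theorem 9 applies. □

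Part 1 is exact, since it suffices to read the $N$ descriptions of the IBMBS.

Amortisation does not help in part 2. After the test we retract the added instance, and part 2 applies to the new state. Hence there are arbitrarily long sequences of rounds "add, test, retract" in which every round costs at least $N$ probes.

### 4.3 Randomised Representations

Let $k\ge2$. For $c\in\{0,1,2\}$ define a distribution $\mu_c$ on $\{\pm1\}^N$ as follows. One uniformly chosen block receives exactly $c$ entries $+1$. Every other block receives exactly one. The positions are uniform within each block and independent between blocks. Thus $F=0$ under $\mu_0$ and $F=1$ under $\mu_1$.

For a function $a$ on $\{\pm1\}^N$, write $\mu_c(a)$ for its mean, and put
$$\Lambda(a)=1.8\,\mu_1(a)-\mu_0(a)-\mu_2(a).$$

**Lemma 11.** *If $\psi\ge0$ depends on at most $N/10$ coordinates, then $\Lambda(\psi)\le0$.*

*Proof.* By linearity, assume that $\psi$ is the indicator of one assignment to these coordinates. We may also assume $\mu_1(\psi)>0$. Let the assignment fix $k_j$ entries of block $j$.

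Let $p_{c,j}$ be the probability that a uniform block with $c$ entries $+1$ agrees with the assignment on block $j$. Put $\rho_{c,j}=p_{c,j}/p_{1,j}$. Then
$$\mu_c(\psi)=\mu_1(\psi)\cdot\frac1m\sum_j\rho_{c,j}.$$

If no $+1$ is assigned in block $j$, then $\rho_{0,j}\ge1$ and $\rho_{2,j}=1-k_j/(k-1)$. Otherwise exactly one is assigned, and $\rho_{2,j}=2(k-k_j)/(k-1)$. In both cases $\rho_{0,j}+\rho_{2,j}\ge2-2k_j/k$. The average of these bounds over $j$ is at least $1.8$. □

A *randomised representation* is a distribution over deterministic ones, which may err. Thus the memory and the classifier may share random bits.

**Theorem 12.** *Let $k\ge2$ and let constraint 5 hold. Suppose that a randomised representation for $L_0$ or $L_1$ classifies with at most $t$ probes, and with error probability at most $1/4$ for each training set $(\emptyset,I^-_X)$ and each instance. Then $t>N/20$.*

*Proof.* Suppose that $t\le N/20$. By (1) we have a randomised scheme for $F$. Fix its random bits, and choose $X$ uniformly. Put
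$$a(z)=\Pr\nolimits_y[\text{the output is }1\mid z_X(y)=z].$$

Let $E_\pi$ be the union of the heavy sets of $Y_\pi$. By lemma 8,
$$|E_\pi|/q\le16NR^2\,2^{-w}\le2^{-5w/8}.$$
Call $X$ *typical* if no $E_\pi$ contains more than $2t$ of its entries. By a union bound, the probability that $X$ is not typical is at most
$$(s2^w)^t\big(N2^{-5w/8}\big)^{2t+1}=\big(sN^22^{-w/4}\big)^t\,N2^{-5w/8}\le1/256.$$

Let $X$ be typical, and put $J_\pi=\{l\mid x_l\in E_\pi\}$. Let $\psi_\pi(z)$ be the value of (3) for $Y=Y_\pi$ and $J=J_\pi$. This function is nonnegative and depends on at most $2t\le N/10$ coordinates.

If $K\not\subseteq J_\pi$, then $X_K$ is not heavy for $Y_\pi$. Comparing with (3) for $J=[N]$ therefore gives
$$\big|\,2^N\Pr[y\in Y_\pi,\ z_X(y)=z]-\psi_\pi(z)\,\big|\le2^N/R.$$
We sum over the $s^t$ transcripts that agree with the memory, and use (4). For every $z$,
$$\Big|a(z)-\sum_\pi\psi_\pi(z)\Big|\le(2s)^N/R+R^{-2}<0.01.$$
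By lemma 11, $\Lambda(a)\le0.038$. If $X$ is not typical, we still have $\Lambda(a)\le1.8$. So the mean of $\Lambda(a)$ over $X$ and the random bits is less than $0.05$.

By the error bound, however, this mean is at least $1.8\cdot\frac34-\frac14-1=0.1$. □

## 5 Chains of Maximal Descriptions

The hard languages have large breadth, since the $q$ instances $n_{\{x\}}$ are independent. This section shows that small breadth imposes an order on the maximal descriptions. From here on, $Lc$ is any admissible language with IP and with finite $\Gamma,d\ge1$.

Let $H$ be a finite set of descriptions. Call $P\subseteq I$ *$H$-free* if it is contained in no element of $H$. Let $G_H(x)$ be the set of $H$-free elements of $G(x)$. Supersets of $H$-free sets are $H$-free. Hence for $H$-free $P$,
$$P\text{ forces }x\iff\text{no element of }G_H(x)\text{ contains }P. \tag{5}$$

**Definition 13 (Chains and Adequate Preorders).** *Let $A$ be a finite set of instances with $G_H(x)\neq\emptyset$ for all $x\in A$. A pair is a tuple $(x,g)$ with $x\in A$ and $g\in G_H(x)$. A chain is a sequence of pairs $(x_1,g_1),\dots,(x_\ell,g_\ell)$ with distinct instances and $g_1\subseteq\dots\subseteq g_\ell$. A preorder $\sqsubseteq$ on the pairs is adequate if:*

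1. *$(x,g)\sqsubseteq(x',g')$ implies $g\subseteq g'$;*
2. *for each pair $(x,g)$ and each $x'\in A\setminus g$ there is a pair $(x',g')$ with $(x,g)\sqsubseteq(x',g')$.*

By (5), inclusion of descriptions is adequate. We allow smaller preorders because they can be computed faster. The next theorem says that a single chain accounts for a fixed fraction of all instances.

**Theorem 14 (Long Chains).** *For every adequate preorder there is a $\sqsubseteq$-increasing chain of length at least $|A|/(\Gamma d)$.*

*Proof.* Order $A$ linearly. Call two pairs $u,v$ *equivalent* if $u\sqsubseteq v\sqsubseteq u$. Put $u\prec v$ if $u\sqsubseteq v$ and either the pairs are not equivalent or the instance of $u$ precedes that of $v$. This is a strict partial order. Distinct elements of $G(x)$ are incomparable, so every $\prec$-increasing sequence is a chain.

The *height* of a pair is the greatest length of a $\prec$-increasing sequence that ends in it. For each $x\in A$ choose a pair $v_x=(x,c_x)$ of greatest height, and call this the height of $x$. It suffices to show that a set $A'$ of instances of equal height has at most $\Gamma d$ elements.

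The pairs $v_x$ with $x\in A'$ are $\prec$-incomparable, so no two of them are equivalent. Let $x,x'\in A'$ be distinct, with $x'\notin c_x$. By adequacy, $v_x\sqsubseteq v'$ for some pair $v'$ of $x'$. We cannot have $v_x\prec v'$, because then $x'$ would be higher than $x$. Hence $v'$ is equivalent to $v_x$, and $x'$ precedes $x$.

For fixed $x'$, different $x$ give different pairs $v'$, and none of these is $v_{x'}$. So at most $\Gamma-1$ other instances $x\in A'$ satisfy $x'\notin c_x$, and all of them come after $x'$.

Now repeatedly select the first remaining $x'\in A'$ and discard these instances. The selected set $B$ has at least $|A'|/\Gamma$ elements. It satisfies $B\setminus\{x\}\subseteq c_x$ for every $x\in B$, so it is independent. Hence $|A'|\le\Gamma d$. □

Below, $m\ge2$ is an upper bound on the number of instances, and $\lambda=\lceil\log_2m\rceil+1$.

**Corollary 15.** *There are at most $\Gamma d\lambda$ chains that together use each instance of $A$ exactly once. If reachability in a given digraph on the pairs is adequate, and the digraph has $e$ vertices and arcs, then such chains can be found in time $O(\Gamma d\lambda e)$.*

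*Proof.* An adequate preorder remains adequate on the pairs of a subset of $A$. Repeatedly remove the instances of a longest increasing chain. After $\Gamma d\lambda$ rounds, at most $m\exp(-\lambda)<1$ instances remain.

For the algorithm, contract the strongly connected components. Weight each component by the number of its pairs whose instances remain. A longest chain is then given by a heaviest path in an acyclic digraph, which is found in time $O(e)$. □

## 6 Algorithms for Languages of Small Breadth

This section uses chains as a range tree [1] uses coordinates. Subsection 6.1 gives the search algorithm, subsection 6.2 the construction algorithm, and subsection 6.3 the four version-space operations.

We regard $\Gamma$ as a constant. We charge unit time for generating a set $G(x)$, for a cover test on a generated description, and for a generality test $g\subseteq g'$ between generated descriptions. The last operation is used by Mitchell's boundary sets, but not by the IBMBS.

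### 6.1 Search Algorithm

A *dyadic interval* has the form $[u2^j+1,(u+1)2^j]$. Within $[1,\ell]$, where $\ell\le m$, each position lies in at most $\lambda$ dyadic intervals. Each prefix is a disjoint union of at most $\lambda$ of them.

**Definition 16 (Chain Tree).** *The root of a chain tree for $(A,H)$ stores the number of instances $x\in A$ with $G_H(x)=\emptyset$. These instances are settled at the root. The other instances are divided into chains as in corollary 15. For each chain $(x_1,g_1),\dots,(x_\ell,g_\ell)$ and each dyadic interval $[a,b]\subseteq[1,\ell]$, the root has as a child a chain tree for $(\{x_a,\dots,x_b\},H\cup\{g_b\})$.*

For $a\le l\le b$ we have $g_l\subseteq g_b$. So in passing to the child, $x_l$ loses $g_l$ from its list $G_H(x_l)$. If all lists have length at most $j$, the tree therefore has depth at most $j$, and each instance occurs in $O(\lambda^j)$ nodes.

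```
Search Algorithm
Input:        a chain tree for (A,H), and a set P.
Output:       the number of instances in A that P forces.
Precondition: P is H-free.

total = the count stored at the root
for each chain (x_1,g_1),...,(x_l,g_l) of the root do
    find by binary search the number r of its descriptions
        that do not contain P
    for each interval [a,b] of the dyadic decomposition of [1,r] do
        total = total + Search(child for [a,b], P)
return total.
```

**Fig. 1.** The Search Algorithm

**Lemma 17.** *If $P$ forces $x\in A$, then $x$ is settled at exactly one visited node. Otherwise $x$ is settled at no visited node, and occurs after position $r$ in a visited chain. If all lists have length at most $j\le\Gamma$, the search takes $O(d^j\lambda^{2j})$ steps and tests $P\subseteq g$.*

*Proof.* We use induction on the tree. An instance settled at the root is forced, by (5). In each chain, the descriptions that do not contain $P$ form a prefix. An instance after this prefix is not forced. An instance within the prefix belongs to exactly one visited child. The precondition holds for that child, because $b\le r$ implies $P\not\subseteq g_b$.

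Each node makes $O(d\lambda^2)$ tests and recursive calls, and nodes at depth $j$ have no chains. This gives the time bound. □

### 6.2 Construction Algorithm

Comparing all descriptions would take quadratic time. Instead, we let smaller chain trees supply an adequate preorder.

**Lemma 18.** *Given lists $G_H(x)$ of length at most $j\le\Gamma$, a chain tree for $(A,H)$ can be built in time $O(|A|\,d^{j+1}\lambda^{2j+2})$.*

*Proof.* Set the settled instances aside. If at most one instance remains, the choice of chains is trivial. Otherwise split the remaining instances into halves. For each half, recursively build an auxiliary chain tree with the same $H$.

Form a digraph on the pairs, with two kinds of arcs:

- In every chain of the auxiliary trees, join each pair to the next one.
- For each pair $(x,g)$, search both trees with $P=g$. Join $(x,g)$ to the pair at position $r+1$ of each visited chain, if that position exists.

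Every arc respects inclusion. If $x'\notin g$, then $g$ does not force $x'$. By lemma 17, a pair of $x'$ is then reachable from $(x,g)$. Thus reachability is adequate.

The digraph has size $O(|A|d^j\lambda^{2j})$. Corollary 15 yields the chains in time $O(|A|d^{j+1}\lambda^{2j+1})$. We then discard the auxiliary trees, filter the lists by generality tests, and build the children.

Let $\beta_j$ be the greatest total cost per instance. The halving has at most $\lambda$ levels. On each level an instance enters at most $\lambda$ children, whose lists have length at most $j-1$. Hence $\beta_0=O(1)$ and
$$\beta_j\le O(d^{j+1}\lambda^{2j+2})+\lambda^2\beta_{j-1}.$$
The bound follows by induction on $j$. □

### 6.3 The Four Operations

We assume that retraction receives a pointer to the record of the instance.

**Theorem 19.** *Fix $\Gamma\ge1$. For admissible languages with IP, breadth $d$ and $|G(x)|\le\Gamma$ for all $x$, there is a deterministic representation with the complexities in table 1. Here $m$ is the number of additions so far, and generation, cover tests and generality tests have unit cost.*

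**Table 1.** Complexities for Fixed $\Gamma$ (Worst Case Unless Stated Otherwise)

| | IBMBS [15] | Chain trees |
|---|---|---|
| Space | $O(m)$ | $O(m\log^\Gamma m)$ |
| Addition ($\oplus$) | $O(m)$ | $O(d^2\log m)$ |
| Addition ($\ominus$) | $O(m)$ | $O(d^{\Gamma+1}\log^{2\Gamma+3}m)$, amortised |
| Retraction ($\oplus$) | $O(m)$ | $O(d^2\log m)$ |
| Retraction ($\ominus$) | $O(1)$ | $O(\log^\Gamma m)$ |
| Collapse, classification | $O(m)$ | $O(d^{\Gamma+1}\log^{2\Gamma+1}m)$ |

*Proof. Positive instances.* Place them, in order of arrival, at the leaves of a binary tree of depth $O(\lambda)$. Each node stores an independent subset of the instances below it that forces all of them.

To compute this subset, unite the two sets of the children. Then examine each instance once, and delete it if the remaining ones force it. This takes $O(d^2)$ time. An addition or a retraction recomputes one path. The set $B$ at the root has at most $d$ elements and forces the same instances as $I^+$. The space is $O(m\lambda)$.

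*Negative instances.* We use the logarithmic method [2]. The additions are divided into groups whose sizes are distinct powers of two. Each group has a chain tree with $H=\emptyset$. When two groups of equal size meet, we merge them and build a tree on their unretracted instances. An instance takes part in at most $\lambda$ constructions, so lemma 18 gives the amortised bound.

Each instance keeps pointers to the $O(\lambda^\Gamma)$ nodes at which it is settled. Retraction decrements their counts and leaves the chains unchanged. By lemma 17, a search then counts exactly the unretracted instances that are forced.

*Collapse and classification.* By lemma 3, it suffices to test whether $B$ forces $i$, and to search the at most $\lambda$ trees with $P=B$ or $P=B\cup\{i\}$. Each test $P\subseteq g$ takes at most $d+1$ cover tests. Lemma 17 gives the bound. □

## 7 Analysis

This section examines the scope of the results, first of the lower bounds and then of the chain trees.

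### 7.1 Scope of the Lower Bounds

The lower bounds need cells of $\Omega(N\log s)$ bits, and instances of corresponding length. For space $s=N^{O(1)}$, cells of $O(N\log N)$ bits satisfy constraint 5. Some such restriction is inherent in communication arguments, which cannot give more than the query length divided by $\log s$ (see [16]). We claim nothing for short instances. Also, only the generators of $L_0$ and $L_1$ are meant to fit in one cell. They are the only descriptions that the IBMBS use.

The language $L_0$ meets all the conditions of [15], but its instances $i_y$ have large sets $G(i_y)$. The language $L_1$ has $\Gamma=k$, but lacks property G. For classification, one of these concessions is necessary. Under property G, a description $g\in G(n)$ excludes $i$ exactly when $g\in G(i)$. Hence:

- $i$ is classified "−" exactly when one of the maximal boundary sets of the IBMBS is a subset of $G(i)$;
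- $i$ is classified "+" exactly when $G(i)\subseteq\bigcup_{p\in I^+}G(p)$.

For fixed training data, $O(2^\Gamma)$ dictionary look-ups decide both conditions.

Finally, we do not bound retraction in isolation. It is always cheap for a representation that merely stores the data.

### 7.2 Scope of the Chain Trees

Ordinary range trees apply if the descriptions are conjunctions of threshold conditions on a fixed set of $r$ numerical attributes. The next example shows that theorem 19 does not reduce to this case by an encoding: $r$ cannot be bounded in terms of $\Gamma$ and $d$.

*Example 1.* Burling [3] constructed finite families of closed axis-parallel boxes in $\mathbb R^3$ whose intersection graphs are triangle-free and have arbitrarily large chromatic number. Take such a family as $I$. Let $l(x)$ and $u(x)$ be the lower and upper corners of the box $x$. Let $Lc$ consist of the intersections of the sets
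$$\{x'\mid l_j(x')<\theta\}\quad(1\le j\le3,\ \theta\in\mathbb R),\qquad e_x=\{x'\ne x\mid l(x')\le u(x)\}\quad(x\in I),$$
where corners are compared coordinatewise. Two distinct boxes $x,x'$ meet exactly when $x'\in e_x$ and $x\in e_{x'}$.

A generator that excludes $x$ either is $e_x$ or is contained in one of the three sets $\{x'\mid l_j(x')<l_j(x)\}$. Hence $\Gamma\le4$.

In an independent set, at most three boxes are the strict maximum of some $l_j$. For each other box $x$, the rest of the set lies in $e_x$. These other boxes meet pairwise, so there are at most two of them. Hence $d\le5$.

Suppose that each $e_x$ is a conjunction of upper bounds on attributes $\phi_1,\dots,\phi_r$. Colour $x$ by an attribute whose bound it violates in $e_x$. If two meeting boxes $x,x'$ had the same colour $j$, then $\phi_j(x')<\phi_j(x)<\phi_j(x')$. So the colouring is proper, and $r$ is at least the chromatic number. □

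## 8 Comparison with Relevant Work

Below we compare the results with work on version spaces and on data structures, and identify the borrowed ideas.

Haussler's lower bound [6] concerns one particular representation. Hirsh, Mishra and Pitt [8] relate version-space operations to the consistency problem, at the level of polynomial time. Wu [17] proves a trade-off between storage and probes for arbitrary representations of version spaces of monotone conjunctions. That trade-off concerns compound queries about whole collections of instances, each of which alone can be handled in one probe. Theorem 10 concerns the classification of a single instance, and it is exact.

Miltersen [11] showed that preprocessing does not help polynomial evaluation over large fields. There the answer fills a whole cell, whereas ours is one bit. The usual tool for one-bit answers is the richness lemma [12], which also bounds certificate size [16]. In the IBMBS, the answer in (1) is certified by $k$ or by $m$ cells. So that lemma cannot give the product $km$.

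The closest result is the simulation theorem of Chattopadhyay, Koucký, Loff and Mukhopadhyay [5]. Up to constant factors, it equates the asymmetric communication complexity of a function of $N$ inner products with its parity decision-tree complexity. It could presumably give theorem 10 up to a constant factor, for an inner-product variant of our languages. It does not give the exact value. Nor does it give theorem 12, since $O(m\log m)$ random parities evaluate $F$ with bounded error for every $k$.

The passage from few heavy coefficients to nonnegative functions of few coordinates follows an idea of Chan, Lee, Raghavendra and Steurer [4]. Lemma 11 is a form of the known query lower bound for an AND of ORs (cf. [9]).

The upper bound uses range trees [1], the logarithmic method [2], and small spanning sets of intersection-closed classes [7]. The use of heights goes back to Mirsky [13]. The new parts are theorem 14 and lemma 18, which find the orders for a range tree in a language that has no coordinates.

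## 9 Conclusion

This paper asked whether the linear pass of the IBMBS can be avoided. For intersection-preserving languages in general it cannot. With long cells, every deterministic representation must sometimes read as many cells as the IBMBS contain. For fixed $\Gamma$ and bounded VC dimension it can: given generality tests, all four operations take polylogarithmic time, amortised for negative additions.

Two questions remain open. The first is whether the lower bound holds for short instances. The second is whether the exponents in table 1 must grow with $\Gamma$.
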